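\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\renewcommand{\arraystretch}{1.3}

\title{Approximate Consensus with Dynamic Link Faults:\\
The Exact Number of Rounds per Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A synchronous complete network of $n$ processes that loses up to $f$ arbitrary
messages per round can solve approximate consensus, but not exact consensus,
precisely when $n-1\le f\le 2n-3$. We determine how the decision time depends
on $f$ throughout this range, for all $n\ge100$ and for deterministic
algorithms with identifiers and unbounded messages. Up to an absolute additive
constant, precision $\varepsilon$ takes $r\log_2\frac1\varepsilon$ rounds,
where $r=1$ for $f=n-1$, $r=\log_3 4$ for $f=n$, $r=2$ for $n<f<5n/3-1$, and
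$r=3$ for $f\ge 5n/3-1$.

The usual approach, which groups rounds into blocks with nonsplit communication
graphs, does not give these rates. For $f=n$, for $3n/2-1\le f<5n/3-1$, and for
$f=2n-3$, no block of any length contracts arbitrary values at the optimal
rate. Our upper bounds come instead from a recursive decomposition of
indistinguishability chains.
\end{abstract}

\section{Introduction}

Processes that cannot agree exactly can often agree approximately. They pay for
this in time, since each further bit of precision takes further rounds of
communication. It is then natural to ask how the price of a bit rises as the
network becomes less reliable. This paper answers the question for complete
networks in which a bounded number of messages is lost in each round.

\subsection{Dynamic link faults}

In the model of Santoro and Widmayer~\cite{SW89}, each of $n$ processes sends a
message to all the others in every round, and an adversary deletes up to $f$ of
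these messages. The faults of different rounds are unrelated. Exact consensus
is solvable if and only if $f\le n-2$.

Charron-Bost, F\"ugger, and Nowak~\cite{CFN15} proved that approximate
consensus is solvable in a dynamic network exactly when all its communication
graphs are rooted. They deduced that it tolerates $2n-3$ link faults per round.
One more fault lets the adversary cut two processes off from all incoming
messages. There are thus $n-1$ values of $f$ that separate the two problems,
and solvability does not distinguish between them. We show that time
complexity divides them into four classes.

\subsection{Contribution}

Our results concern deterministic algorithms for $n\ge100$ processes with
identifiers. Neither message size nor local computation is restricted.

(i) We determine the optimal decision time for every $f$ between $n-1$ and
$2n-3$, up to an additive constant that does not depend on $n$, $f$, or the
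precision (Theorem~\ref{thm:main}). A bit costs one round with $n-1$ faults,
$\log_3 4\approx1.26$ rounds with $n$ faults, and two rounds with $n+1$ faults.
It then stays at two until $f$ reaches $5n/3-1$, where it jumps to its final
value of three.

(ii) We show that the optimal rate cannot in general be obtained by multiplying
the contraction factors of successive blocks of rounds
(Proposition~\ref{prop:blocks}). With $2n-3$ faults, for instance, three rounds
do not guarantee any contraction at all, and yet three rounds per bit suffice
in the long run.

(iii) To prove the upper bounds, we develop a way to show that \emph{every}
indistinguishability chain is long. A chain whose ends disagree about some round
must contain views that are ignorant of a part of this round. Maintaining
ignorance consumes faults in later rounds, which creates new disagreements
inside the chain. Section~\ref{sec:paths} turns this observation into a
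recursion.

\subsection{Related work}

A graph is \emph{nonsplit} if any two processes have a common incoming
neighbor. In a round with a nonsplit graph, the midpoint algorithm halves the
range of the values~\cite{CFN16}. Products of $n-1$ rooted graphs are
nonsplit~\cite{CFN15}, so the amortized midpoint algorithm of~\cite{CFN16}
needs $n-1$ rounds per bit. The same argument gives $K$ rounds per bit whenever
all products of $K$ graphs are nonsplit. By the proof of
Proposition~\ref{prop:blocks}, this requires $K\ge2$ for $f=n$, $K\ge3$ for
$f\ge3n/2-1$, and $K\ge4$ for $f=2n-3$.

The closest work is that of F\"ugger, Nowak, and Schwarz~\cite{FNS21}. They
proved lower bounds of one round per bit for the model of all nonsplit graphs,
and of $n-2$ rounds per bit for the model of all rooted graphs. In these two
models, midpoint algorithms are therefore optimal or nearly so. Their first
bound applies to every $f\ge n-1$, and together with~\cite{CFN16} it settles
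the case $f=n-1$, which we include for completeness. Their second bound uses
graphs with far more than $2n-3$ missing links. Our lower bounds adapt their
idea of hiding which of two processes is deaf. The main novelty here lies in
the matching upper bounds. More recent work treats multidimensional
values~\cite{AMS26} and non-rooted networks~\cite{FN26}.

With dynamic link faults, solvability has also been studied for agreement in
arbitrary topologies~\cite{SW07} and for $k$-set agreement~\cite{GP16}. Lipt\'ak
and Nickelsen~\cite{LN00} showed that broadcasting in a complete network takes
constant time whenever it is possible, which covers the case $f\le n-2$.
Finally, the link between the precision of agreement and the length of
indistinguishability chains is classical; see Fekete~\cite{Fek90} and Hoest and
Shavit~\cite{HS06}. Lemma~\ref{lem:distance} is the version we need.

\section{Approximate consensus and views}

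The processes are $[n]=\{1,\dots,n\}$, with $n\ge100$. Communication in each
round is described by a directed graph on $[n]$ that has all self-loops and
lacks at most $f$ other links. A process is \emph{deaf} in a round if it hears
only itself. Throughout, $n-1\le f\le2n-3$, and
\[ g=f-(n-1) \]
is the number of faults left when one process is deaf. Note that $n-g\ge2$.

\subsection{Decision time}

Each process knows $n$, $f$, $\varepsilon$, and its identifier, and has an input
in $[0,1]$. An algorithm \emph{achieves $\varepsilon$-consensus in $T$ rounds}
if, in every execution, all processes decide by the end of round $T$, the
decisions lie in the range of the inputs, and any two decisions differ by at
most $\varepsilon$. Let $T(\varepsilon)$ be the least $T$ for which such an
algorithm exists.

\begin{thm}\label{thm:main}
Let $n\ge100$, $n-1\le f\le2n-3$, and $0<\varepsilon<1$. Then
\[
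 r\log_2\frac1\varepsilon-2\ \le\ T(\varepsilon)\ \le\ r\log_2\frac1\varepsilon+9,
 \qquad\text{where}\quad
 r=\begin{cases}
 1 & \text{if } f=n-1,\\
 \log_3 4 & \text{if } f=n,\\
 2 & \text{if } n<f<5n/3-1,\\
 3 & \text{if } f\ge5n/3-1.
 \end{cases}
\]
\end{thm}

We write $\lambda=2^{1/r}$, so that $\lambda$ equals $2$, $\sqrt3$, $\sqrt2$,
and $\sqrt[3]2$ in the four cases.

\subsection{The view graph}

The \emph{view} of process $p$ at time $0$ consists of $p$ and its input. Its
view at time $t\ge1$ consists of $p$ and the set of views at time $t-1$ of the
processes it hears in round $t$. We say that it has \emph{received} these views,
and we call the messages it missed in round $t$ its \emph{faults}.

Outside the proof of Lemma~\ref{lem:distance}, all views have inputs in
$\{0,1\}$. A \emph{configuration} at time $t$ is the set of the $n$ views at
time $t$ in some execution. Its members have at most $f$ faults in total, and it
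determines the configurations at all earlier times.

The \emph{view graph} $\Gamma_T$ has the views at time $T$ as vertices. Two
views are adjacent if they belong to a common configuration. A \emph{$0$-view}
contains no input $1$, and a \emph{$1$-view} contains no input $0$. Let $L_T$ be
the distance in $\Gamma_T$ between the $0$-views and the $1$-views. We have
$L_0=1$. Replacing each view of a path by the previous view of the same process
shows that $L_T\le L_{T+1}$.

\begin{lem}\label{lem:distance}
Some algorithm achieves $\varepsilon$-consensus in $T$ rounds if and only if
$L_T\ge1/\varepsilon$.
\end{lem}

\begin{proof}
The decision of a process is a function of its view at time $T$. A $0$-view
occurs in an execution with all inputs $0$, so it decides $0$. Likewise a
$1$-view decides $1$. Adjacent views decide within $\varepsilon$ of each other,
and hence $\varepsilon L_T\ge1$.

Conversely, let $F(v)=\min(1,d(v)/L_T)$, where $d(v)$ is the distance from $v$
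to the $0$-views. For a view $v$ with real inputs, obtain $v^\theta$ by
replacing the inputs greater than $\theta$ by $1$ and the others by $0$. A
process with view $v$ decides
\[ \int_0^1F(v^\theta)\,d\theta . \]
Let $[\alpha,\beta]$ be the range of the inputs. The integrand is $1$ for
$\theta<\alpha$ and $0$ for $\theta\ge\beta$, so the decision lies in
$[\alpha,\beta]$. For the remaining $\theta$, the integrands of two processes
differ by at most $1/L_T$. Their decisions thus differ by at most
$(\beta-\alpha)/L_T$.
\end{proof}

\section{Lower bounds on the decision time}

\subsection{Short chains}

A \emph{$(K,\ell)$-chain} from process $i$ to process $j$ is a list
$\sigma_1,\dots,\sigma_\ell$ of sequences of $K$ admissible graphs with two
properties. First, $i$ is deaf throughout $\sigma_1$ and $j$ is deaf throughout
$\sigma_\ell$. Second, when two consecutive sequences are applied to the same
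configuration, some process obtains the same view in both.

\begin{lem}\label{lem:chain}
If there is a $(K,\ell)$-chain between any two distinct processes, then
$L_{T+K}\le\ell L_T$ for all $T$.
\end{lem}

\begin{proof}
Take a shortest path from a $0$-view to a $1$-view in $\Gamma_T$, and extend
each of its views by $K$ rounds of deafness. The ends remain a $0$-view and a
$1$-view. Two consecutive views of the path belong to distinct processes in a
common configuration. Applying a chain to this configuration connects their
extensions by at most $\ell$ edges.
\end{proof}

\begin{thm}\label{thm:lower}
For all $T$ we have $L_T\le\lambda^{T+2}$.
\end{thm}

\begin{proof}
Let $D$ be the complete graph, and let $D_l$ be $D$ with process $l$ made deaf.
Write $G-(A\to B)$ for $G$ without the links from $A$ to $B$. Given $i\ne j$,
fix two further processes $p$ and $q$.

For $f\ge n-1$, the sequences $(D_i)$ and $(D_j)$ form a $(1,2)$-chain, since
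$p$ hears everyone in both.

For $f\ge n$, the sequences
\[
 \bigl(D_i,\ D_i-(i\to p)\bigr),\qquad
 \bigl(D,\ D-(i\to p)-(j\to q)\bigr),\qquad
 \bigl(D_j,\ D_j-(j\to q)\bigr)
\]
form a $(2,3)$-chain. Indeed, $p$ has the same view in the first two, and $q$
in the last two.

For $f\ge n+1$, the two sequences $\bigl(D_l,\ D_l-(\{i,j\}\to p)\bigr)$ with
$l\in\{i,j\}$ give $p$ the same view. They form a $(2,2)$-chain.

For $f\ge5n/3-1$, choose a set $B$ of $n-g$ processes that contains $p$ but
neither $i$ nor $j$. Consider
\[
 \bigl(D_l,\quad D_l-(\{i,j\}\to B),\quad D_l-([n]\setminus B\to p)\bigr),
 \qquad l\in\{i,j\}.
\]
Besides the faults of $l$, the second graph has $2(n-g)$ faults and the third
has $g$. Both are admissible because $g\ge2n/3$. Process $p$ has the same view
in the two sequences, so they form a $(3,2)$-chain.

In each case of Theorem~\ref{thm:main} we have found $(K,\lambda^K)$-chains with
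$K\le3$. Lemma~\ref{lem:chain} and the monotonicity of $L_T$ give
$L_T\le\lambda^{K\lceil T/K\rceil}\le\lambda^{T+2}$.
\end{proof}

\subsection{The limits of blocks of rounds}

By Lemma~\ref{lem:distance} and its proof, $1/L_T$ is the best factor by which
a block of $T$ rounds can be guaranteed to shrink the range of arbitrary
values. This factor can fall short of the optimal rate for every block length.

\begin{prop}\label{prop:blocks}
If $f=n$, or $3n/2-1\le f<5n/3-1$, or $f=2n-3$, then $L_T<\lambda^T$ for all
$T\ge1$.
\end{prop}

\begin{proof}
Let process $i$ have input $0$ and be deaf in all rounds. Give all other
processes input $1$.

If $f=n$, one process can miss $i$ in round $1$, so $L_1=1$. The first two
chains above give $L_{2t+1}\le3^t$ and $L_{2t+2}\le2\cdot3^t$.

In the second case $n-g\le g$. A set of $n-g$ processes misses $i$ in round $1$,
and one of them hears only this set in round $2$. Thus $L_2=1$.

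If $f=2n-3$, all processes other than $i$ and some $j$ miss $i$ in round $1$.
Two of them miss $i$ and $j$ in round $2$, and one of these two hears only this
pair in round $3$. Thus $L_3=1$.

In the last two cases $L_r=1$, and Lemma~\ref{lem:chain} gives
$L_T\le2^{\lceil T/r\rceil-1}<\lambda^T$.
\end{proof}

\section{Paths in the view graph}\label{sec:paths}

We now fix $T$ and develop tools to bound the length of paths in $\Gamma_T$
from below. All paths are simple.

\subsection{Cones and bridges}

Let $v$ be a vertex of $\Gamma_T$. Its \emph{cone} $v_t$ at time $t$ is the set
of views at time $t$ that it knows. Formally, $v_T=\{v\}$, and $v_t$ is the set
of views received by members of $v_{t+1}$. The \emph{size} of $v$ at time $t$ is
$|v_t|$. In any execution in which $v$ occurs, $v_t$ is part of the
configuration at time $t$. In particular, the cones of two adjacent views lie
in a common configuration. Moreover,
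\begin{equation}\label{eq:nested}
 u_{t+1}\subseteq v_{t+1}\ \Longrightarrow\ u_t\subseteq v_t .
\end{equation}

A path from $x$ to $y$ is a \emph{$t$-bridge} if $|x_t|,|y_t|\le n-1$ and no
view $v$ on it satisfies $v_t\subseteq x_t\cap y_t$. Then neither of $x_t$ and
$y_t$ contains the other. The bridge is \emph{trimmed} if $x$ is its only view
with $v_t\subseteq x_t$, and $y$ is its only view with $v_t\subseteq y_t$.
By~\eqref{eq:nested}, and since self-loops make sizes nonincreasing, a
$t$-bridge is also a $(t+1)$-bridge, and a trimmed one remains trimmed.

\begin{lem}\label{lem:trim}
Every $t$-bridge from $x$ to $y$ contains a trimmed $t$-bridge from some $x'$ to
some $y'$ with $x'_t\subseteq x_t$ and $y'_t\subseteq y_t$.
\end{lem}

\begin{proof}
Let $x'$ be the last view whose cone is contained in $x_t$. This cone is not
contained in $y_t$. Let $y'$ be the first later view whose cone is contained
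in $y_t$.
\end{proof}

The \emph{gap} at time $t$ of a path from $x$ to $y$ is the least number of
processes whose views differ in $C$ and $C'$, over all configurations
$C\supseteq x_t$ and $C'\supseteq y_t$. It is zero exactly when one
configuration contains both cones.

\subsection{Counting faults}

\begin{lem}\label{lem:count}
Let the ends $x,y$ of a $t$-bridge have sizes $a,b$ at time $t$ and $a',b'$ at
time $t+1$. Let $k$ be its gap at time $t+1$. The following statements hold, as
do those obtained by exchanging $x$ and $y$.
\begin{enumerate}
\item[(a)] $a'\le a$ and $a'(n-a)\le f$.
\item[(b)] If $k=0$, then $a'(n-a)+b'\le f$ and $a'(n-a)+(n-b)\le f$.
\item[(c)] $k\ge b'-\dfrac{f-n+a}{n-b}$.
\item[(d)] If $a=1$ and $b'(n-b)>g$, then
 $k\ge\min\Bigl(n-g,\ 1+b'-\Bigl\lfloor\dfrac g{n-b}\Bigr\rfloor\Bigr)\ge2$.
\end{enumerate}
\end{lem}

\begin{proof}
Each member of $x_{t+1}$ has at least $n-a$ faults, and each member of $y_{t+1}$
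has at least $n-b\ge1$. This gives (a).

(b) We count faults in a configuration containing both cones. A member of
$x_{t+1}\cap y_{t+1}$ has received only views of $x_t\cap y_t\subsetneq x_t$, so
it has at least $n-a+1$ faults. Thus each member of $y_{t+1}$ adds at least one
fault to the $a'(n-a)$ counted in (a). The second inequality holds because
$y_{t+1}\setminus x_{t+1}$ is nonempty.

For the rest, let $C\supseteq x_{t+1}$ and $C'\supseteq y_{t+1}$ be
configurations.

(c) As $C$ contains a member of $x_{t+1}\setminus y_{t+1}$, it contains at most
$(f-n+a)/(n-b)$ members of $y_{t+1}$. Every other member of $y_{t+1}$ belongs to
a process at which $C$ and $C'$ differ.

(d) Let $i$ be the process of $x$, and let $x_t=\{u\}$. In $C$, process $i$ is
deaf in round $t+1$, so the others have at most $g$ faults in total.

Suppose that $y_t$ contains a view of $i$. This view is not $u$, since
$x_t\not\subseteq y_t$. Hence no member of $C'$ has received $u$. At least $n-g$
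members of $C$ have, so $C$ and $C'$ differ at $n-g$ processes or more.

Otherwise $y_{t+1}$ contains no view of $i$. Its members have more than $g$
faults in total, so $i$ is not deaf in $C'$, and the configurations differ at
$i$. They differ at $b'-\lfloor g/(n-b)\rfloor\ge1$ or more further processes by
the count in (c).
\end{proof}

\subsection{Splitting a bridge}

\begin{lem}\label{lem:split}
A trimmed $t$-bridge with gap $k\ge1$ at time $t$ can be cut at $m\ge1$ interior
views $e^1,\dots,e^m$ into $m+1$ pieces such that
\begin{enumerate}
\item[(a)] every piece is a $t$-bridge;
\item[(b)] the first piece is trimmed, and so is the last one if $m\ge2$;
\item[(c)] $\sum_{l=1}^m\bigl(n-|e^l_t|\bigr)\ge k$.
\end{enumerate}
\end{lem}

We call $e^1,\dots,e^m$ the \emph{gates}. The first and the last piece are
\emph{outer}, and the others are \emph{inner}.

\begin{proof}
All cones are taken at time $t$. Let $P_0$ be the given bridge, from $x$ to $y$.
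We construct shorter and shorter final segments $P_0,P_1,\dots$, each a trimmed
$t$-bridge. Let $Z_l$ denote the cone of the first view of $P_l$.

If some configuration $C_l$ contains $Z_l\cup y_t$, stop and put $m=l$. This
does not happen for $l=0$. Otherwise let $v$ be the first view of $P_l$ with
$Z_l\not\subseteq v_t$, which exists because $y$ has this property. The cone of
the preceding view contains $Z_l$, so some configuration $C_l$ contains
$Z_l\cup v_t$. Among the cones of views of $P_l$ that are contained in $v_t$,
choose an inclusion-minimal one, $Z_{l+1}$. It has the following properties.
\begin{itemize}
\item No view of $P_l$ has a cone strictly contained in $Z_{l+1}$.
\item We have $Z_l\not\subseteq Z_{l+1}$. Since both sets lie in $C_l$, this
 gives $|Z_{l+1}|\le n-1$.
\item We have $y_t\not\subseteq Z_{l+1}$, since $C_l$ does not contain
 $Z_l\cup y_t$.
\end{itemize}
The views of $P_l$ with cone $Z_{l+1}$ are therefore interior. Let $P_{l+1}$
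start at the last of them. By minimality it is a trimmed $t$-bridge. It is
shorter than $P_l$, so the construction terminates.

Let $e^1$ be the \emph{first} view of $P_0$ with cone $Z_1$. For $l\ge2$, let
$e^l$ be the first view of $P_l$. The first piece is a trimmed $t$-bridge, by
the minimality of $Z_1$ and because $P_0$ is trimmed. The piece from $e^l$ to
$e^{l+1}$ lies in $P_{l-1}$, where no cone is contained in
$Z_l\cap Z_{l+1}\subsetneq Z_l$, so it is a $t$-bridge. The last piece is a
$t$-bridge because only $y$ has its cone inside $y_t$, and
$y_t\not\subseteq Z_m$. For $m\ge2$ it equals $P_m$, which is trimmed.

Finally, $C_0\supseteq x_t$ and $C_m\supseteq y_t$. The configurations $C_{l-1}$
and $C_l$ both contain $Z_l$, so they differ at no more than $n-|Z_l|$
processes. This proves (c).
\end{proof}

\subsection{The induction}\label{sec:scheme}

The \emph{weight} at time $t$ of a path with $\ell$ edges is
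$\ell\,\lambda^{t+2-T}$. Weights add up over pieces, and they are multiplied by
$\lambda$ from one time to the next.

A \emph{table} is a list of conditions on two sizes, each with a value at most
$1$. The condition $(\alpha,\beta)$ means that one size is at most $\alpha$ and
the other at most $\beta$. All our conditions are preserved when sizes decrease.
The table \emph{holds at time $t$} if every $t$-bridge whose end sizes at time
$t$ satisfy a condition has at least the corresponding weight at time $t$.

\begin{lem}\label{lem:table}
If a table holds at time $0$ and gives the value $\delta$ to $(n-1,n-1)$, then
$L_T\ge\delta\lambda^{T-2}$.
\end{lem}

\begin{proof}
Take a shortest path from the $0$-views to the $1$-views, with ends $x$ and $y$.
Then $x_0\cap y_0=\emptyset$. The neighbor of $x$ on the path contains an input
$1$. It occurs in an execution together with $x$, and $x$ does not know that
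input. Hence $|x_0|\le n-1$, and likewise $|y_0|\le n-1$. The path is a
$0$-bridge.
\end{proof}

Every table holds at times $t\ge T-2$, since a bridge has at least one edge. We
shall prove three tables by downward induction, with the following conventions.
We fix $t\le T-3$, put $s=t+1$, and assume the table at all times from $s$ to
$T$. By Lemma~\ref{lem:trim} it suffices to treat a trimmed $t$-bridge. We use
the notation $a,b,a',b',k$ of Lemma~\ref{lem:count}, with $a\le\alpha$ and
$b\le\beta$ for an entry $(\alpha,\beta)$. If $k\ge1$, Lemma~\ref{lem:split}
splits the bridge at time $s$, and $m$ denotes the number of gates.

\emph{Unless another time is named, weights and sizes are taken at time $s$.}
The weight to be reached, which we call the \emph{target}, is thus $\lambda$
times the value of the entry.

\section{Upper bounds on the decision time}

\subsection{Up to $2n-3$ faults}

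\begin{thm}\label{thm:three}
For $f=2n-3$ and $\lambda=\sqrt[3]2$, the following table holds at all times.
Consequently $L_T\ge\lambda^{T-8}$.
\[
\begin{array}{l|l}
\text{conditions}&\text{value}\\\hline
(1,1)&1\\
(1,n/2)&\lambda^{-1}>0.793\\
(1,n-2),\quad(7,3n/4)&\lambda^{-2}>0.629\\
(1,n-1),\quad(n/2,n-2)&\lambda^{-3}=0.5\\
(n/2,n-1),\quad(n-2,n-2)&\lambda^{-4}>0.396\\
(n-2,n-1)&\lambda^{-5}>0.314\\
(n-1,n-1)&\lambda^{-6}=0.25
\end{array}
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:count}(a), one round turns a size at most $n/2$ into a size at
most $3$, and a size at most $3n/4$ into a size at most $7$.

\medskip\noindent\emph{Case $k=0$.}
It is enough to show that $(a',b')$ satisfies a condition in a higher row. We
first note that positive integers $c,c'$ with $c\le n-1$ and $c'(n-c)\le n-2$
satisfy
\begin{equation}\label{eq:cheap}
 c\ne1,\qquad c'\le n-2,\qquad c\le n-2\Rightarrow c'\le n/2,\qquad
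 c\le n/2\Rightarrow c'=1 .
\end{equation}
\begin{itemize}
\item For the entries $(1,\beta)$, Lemma~\ref{lem:count}(c) gives
 $b'(n-b)\le n-2$, and \eqref{eq:cheap} applies to $b,b'$.
\item For the other entries $(\alpha,n-1)$, we are done if $b'\le n-2$. If
 $b'=n-1$, Lemma~\ref{lem:count}(b) gives $a'(n-a)\le n-2$, and
 \eqref{eq:cheap} applies to $a,a'$.
\item For $(7,3n/4)$, we have $b'\le7$. Lemma~\ref{lem:count}(b) gives $a'=1$,
 since $2(n-7)+n/4>f$.
\item For $(n/2,n-2)$, we have $a'\le3$, and Lemma~\ref{lem:count}(c) gives
 $b'\le(n-3+n/2)/2<3n/4$.
\item For $(n-2,n-2)$, we are done if $a'$ or $b'$ is at most $n/2$. Otherwise
 we go one round further. Lemma~\ref{lem:count}(b) gives $2a'+b'\le f$ and
 $a'+2b'\le f$, so $a',b'<3n/4$. At time $t+2$ both sizes are at most $7$, and
 the weight is at least $\lambda^{-2}$. This is $\lambda^{-4}$ at time $t$.
\end{itemize}

\noindent\emph{Case $k\ge1$, below the first two rows.}
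The two outer pieces already reach the target. Their total weight is at least
\[
\begin{array}{ll}
\lambda^{-3}+\lambda^{-5}>\lambda^{-1}\quad\text{for }(1,n-2),\qquad&
2\lambda^{-4}=\lambda^{-1}\quad\text{for }(7,3n/4),\text{ where }b'\le7,\\
\lambda^{-3}+\lambda^{-6}>\lambda^{-2}\quad\text{for }(1,n-1),&
\lambda^{-4}+\lambda^{-5}>\lambda^{-2}\quad\text{for }(n/2,n-2),
\end{array}
\]
and at least $2\lambda^{-6}=\lambda^{-3}$ for the last three rows.

\medskip\noindent\emph{Entry $(1,n/2)$, with target $1$.}
We are done if $b'=1$. Otherwise $b'(n-b)\ge n>g$, so $k\ge2$ by
Lemma~\ref{lem:count}(d). If $m=1$, the gate has size at most $n-2$, and the
weight is at least $\lambda^{-2}+\lambda^{-3}>1$. If $m\ge2$, it is at least
$\lambda^{-3}+\lambda^{-6}+\lambda^{-4}>1$.

\medskip\noindent\emph{Entry $(1,1)$, with target $\lambda<1.26$.}
Again $k\ge2$ by Lemma~\ref{lem:count}(d). If $m=1$, the weight is at least
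$2\lambda^{-2}=\lambda$. If $m\ge3$, it is at least
$2\lambda^{-3}+2\lambda^{-6}=1.5$.

Let $m=2$. If both gates have size at most $n-2$ at time $s+1$, the weight at
that time is at least $2\lambda^{-2}+\lambda^{-4}>1.65>\lambda^2$, which
suffices. Otherwise some gate has size $n-1>g$ at time $s+1$. The outer piece
ending at this gate is trimmed, and by Lemma~\ref{lem:count}(d) it has a
positive gap at time $s+1$. Splitting it at that time shows that it then weighs
at least $\lambda^{-3}+\lambda^{-6}=0.75$. The total weight at time $s$ is
therefore at least $0.75/\lambda+0.25+0.5>1.34$.
\end{proof}

\subsection{Fewer than $5n/3-1$ faults}

\begin{thm}\label{thm:two}
For $n<f<5n/3-1$ and $\lambda=\sqrt2$, the following table holds at all times.
Consequently $L_T\ge\lambda^{T-6}$.
\[
\begin{array}{l|l}
\text{conditions}&\text{value}\\\hline
(1,n/3)&1\\
(1,n-2),\quad(2,n-3),\quad(9,5n/6)&\lambda^{-1}>0.707\\
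(5n/6,n-2),\quad(n/3,n-1)&\lambda^{-2}=0.5\\
(n-2,n-1)&\lambda^{-3}>0.353\\
(n-1,n-1)&\lambda^{-4}=0.25
\end{array}
\]
\end{thm}

\begin{proof}
Here $g<2n/3$. By Lemma~\ref{lem:count}(a), upper bounds on a size evolve from
one time to the next as follows:
\begin{equation}\label{eq:flow}
 n-2\ \to\ 5n/6\ \to\ 9\ \to\ 1,\qquad g\ \to\ 4,\qquad n/3\ \to\ 2 .
\end{equation}
This settles the entries $(9,5n/6)$ and $(5n/6,n-2)$.

We shall use the following estimate at times $s'\ge s$.
\begin{quote}
$(*)$ A trimmed $s'$-bridge with end sizes $1$ and $c$ and gap at least $2$ at
time $s'$ has weight at least $1$ at that time, and at least $1.2$ if
$c\le n/3$.
\end{quote}
To see this, split the bridge at time $s'$. A single gate has size at most
$n-2$ and yields $0.707+0.353$, or $0.707+0.5$ if $c\le n/3$. Two or more gates
yield $0.5+0.25+0.25$, or $0.5+0.25+0.5$ if $c\le n/3$.

\medskip\noindent\emph{Entries $(n/3,n-1)$, $(n-2,n-1)$, and $(n-1,n-1)$.}
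If $k\ge1$, the outer pieces together weigh at least $0.75$ for the first entry
and $0.5$ for the other two, which suffices. If $k=0$, then $a'(n-a)+b'\le f$ by
Lemma~\ref{lem:count}(b), and we reach a higher row as follows.
\begin{itemize}
\item For $(n/3,n-1)$, either $a'=1$ and $b'\le f-2n/3<n-1$, or $a'=2$ and
 $b'<n/3$.
\item For $(n-2,n-1)$, either $b'\le n-2$ and $a'\le5n/6$, or $b'=n-1$ and
 $a'\le g/2<n/3$.
\item For $(n-1,n-1)$, one of $a'$ and $b'$ is at most $n-2$.
\end{itemize}

\noindent\emph{Entries $(1,n-2)$ and $(2,n-3)$, with target $1$.}
We have $a'=1$, so we are done if $b'\le n/3$. Let $b'>n/3$. For the first entry,
$b'(n-b)>g$, and $k\ge2$ by Lemma~\ref{lem:count}(d). For the second,
Lemma~\ref{lem:count}(c) gives $k>n/3-(g+1)/3>2$. In both cases $(*)$ applies.

\medskip\noindent\emph{Entry $(1,n/3)$, with target $\lambda<1.42$.}
Now $b'\le2$ and $n-b>g$, so Lemma~\ref{lem:count}(d) gives $k\ge1+b'$. Each
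outer piece weighs at least $0.5$ and each inner piece at least $0.25$. This
settles $m\ge3$. If $m=1$, the gate has size at most $n-1-b'$. Both pieces then
fall under the second row, and the weight is at least $2\lambda^{-1}=\lambda$.

Let $m=2$. Call a gate \emph{wide} if its size at time $s+1$ exceeds $g$. By
\eqref{eq:flow}, any other gate has size at most $4$ at time $s+2$. Call it
\emph{narrow} if that size is $1$, and \emph{medium} otherwise.

Consider an outer piece that joins an end of size $1$ to a gate. It is trimmed.
If the gate is wide, Lemma~\ref{lem:count}(d) shows that the piece has gap at
least $2$ at time $s+1$. If the gate is medium, the same holds at time $s+2$,
because $2(n-g)>g$. By $(*)$, the piece weighs at least $1/\lambda>0.707$ if the
gate is wide, and at least $1.2/\lambda^2=0.6$ if it is medium.

Suppose that $b'=1$, so that these bounds apply to both outer pieces. If a gate
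is wide, the weight is at least $0.707+0.25+0.5$. If both are medium, it is at
least $0.6+0.25+0.6$. Otherwise the gates have sizes $1$ and at most $4$ at time
$s+2$. The inner piece then weighs at least $1$ at time $s+2$, hence $0.5$ at
time $s$, and the total is at least $1.5$.

Suppose that $b'=2$. As $k\ge3$, some gate has size at most $n-2$, and the inner
piece weighs at least $0.353$. If $e^1$ is wide, medium, or of size at most
$n-2$, the weight is at least $0.6+0.353+0.5>1.42$. Otherwise $e^1$ is narrow
and $e^2$ has size at most $n-2$. By \eqref{eq:flow}, the gates have sizes $1$
and at most $9$ at time $s+2$. As before, the total is at least $1.5$.
\end{proof}

\subsection{Exactly $n$ faults}

\begin{thm}\label{thm:n}
For $f=n$ and $\lambda=\sqrt3$, the following table holds at all times.
Consequently $L_T\ge\lambda^{T-4}$.
\[
\begin{array}{c|l|l|l}
&\text{condition}&\text{value}&\text{target}\\\hline
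\mathrm A&(1,(n-1)/2)&1&\sqrt3\\
\mathrm B&(1,n-2)&\sqrt3/2>0.866&3/2\\
\mathrm C&\text{sum of sizes}\le n-1&2/3>0.666&2/\sqrt3\\
\mathrm D&\text{sum of sizes}\le n&1/\sqrt3>0.577&1\\
\mathrm E&((n-1)/2,n-1)&1/2&\sqrt3/2\\
\mathrm F&(n-2,n-1)&2/(3\sqrt3)>0.384&2/3\\
\mathrm G&(n-1,n-1)&1/3>0.333&1/\sqrt3
\end{array}
\]
\end{thm}

\begin{proof}
We use the letter of a row also for its value. Here $g=1$. By
Lemma~\ref{lem:count}(a), one round turns a size less than $n/2$ into $1$, a
size at most $n/2$ into a size at most $2$, and a size at most $n-2$ into a size
at most $n/2$. We start with two estimates.

\medskip\noindent\emph{Claim 1. If $a'=1$ and $k\ge2$, the weight exceeds $1.2$.}

It is at least $\mathrm B+\mathrm F$ if $m=1$, and at least
$\mathrm D+2\mathrm G$ if $m\ge2$.

\medskip\noindent\emph{Claim 2. If $a'=b'=1$ and $k\ge2$, the weight is at least
$\sqrt3$.}

It is at least $2\mathrm B=\sqrt3$ if $m=1$, and at least
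$2\mathrm D+2\mathrm G>1.8$ if $m\ge3$. Let $m=2$. For the rest of this claim we
take all sizes and weights at time $s+1$, and we show that the weight is at
least $3$.

Consider an outer piece whose gate has size $c$. If $c=1$, it weighs at least
$1$. If $c\ge2$, its gap at time $s+1$ is at least $c$ by
Lemma~\ref{lem:count}(d). It is trimmed, so we may split it at time $s+1$,
starting from its end of size $1$. Lemma~\ref{lem:split}(c) gives these bounds
on its weight.
\begin{itemize}
\item A single new gate has size at most $n-c$ and yields
 $\mathrm B+\mathrm D>1.443$.
\item Three or more new gates yield $\mathrm D+3\mathrm G>1.5$.
\item Two new gates, the first of size at most $n-2$, yield
 $\mathrm B+2\mathrm G>1.5$.
\item If there are two new gates and the first has size $n-1$, the second has
 size at most $n+1-c$. This yields $\mathrm D+\mathrm G+\mathrm E>1.41$ for
 $c=2$, and $\mathrm D+2\mathrm F>1.345$ for $c\ge3$. For $c=n-1$ it yields
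 $\mathrm D+2\mathrm E>1.5$.
\end{itemize}
The outer piece thus weighs more than $1.345$ if $c\ge2$, and more than $1.443$
if $c=n-1$. Let $c_1\le c_2$ be the sizes of the two original gates. Adding the
inner piece, we obtain at least
\[
\begin{array}{ll}
1+\mathrm A+1&\text{if }c_1=c_2=1,\\
1+\mathrm B+1.345&\text{if }c_1=1\text{ and }2\le c_2\le n-2,\\
1+\mathrm D+1.443&\text{if }c_1=1\text{ and }c_2=n-1,\\
1.345+\mathrm G+1.345&\text{if }c_1\ge2 .
\end{array}
\]
Each sum is at least $3$, which proves Claim 2. We now return to time $s$ and
treat the rows.

\medskip\noindent\emph{Row A.}
We have $a'=b'=1$, and $k\ge2$ by Lemma~\ref{lem:count}(d). Claim 2 applies.

\medskip\noindent\emph{Row B.}
We have $b'\le n/2$, and $k\ge1+b'$ by Lemma~\ref{lem:count}(d). By Claim 2 we
may assume that $b'\ge2$. If $m=1$, the gate has size at most $n-1-b'$, and we
obtain $\mathrm B+\mathrm C$. If $m\ge3$, we obtain $\mathrm D+3\mathrm G$. If
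$m=2$ and $e^1$ has size at most $n-2$, we obtain $\mathrm B+2\mathrm G$. In the
remaining case $e^2$ has size at most $n-b'$, and we obtain
$\mathrm D+\mathrm F+\mathrm D$. All four sums exceed $3/2$.

\medskip\noindent\emph{Row C.}
Assume that $a\le b$, so that $a'=1$. Since $a<n-b$, Lemma~\ref{lem:count}(c)
gives $k\ge b'$. If $b'\ge2$, Claim 1 applies. If $b'=1$, the outer pieces
together weigh at least $2\mathrm D=2/\sqrt3$.

\medskip\noindent\emph{Row D.}
By row C we may assume that $a+b=n$ and $a\le b$, so that $a'\le2$. We are done
if $a'=b'=1$. Otherwise $k\ge1$, by the second inequality of
Lemma~\ref{lem:count}(b) and its symmetric form. If $b'\le2$, the outer pieces
together weigh at least $2\mathrm E=1$. If $b'\ge3$, then $a=n-b\le n/3$, and so
$a'=1$. Lemma~\ref{lem:count}(c) gives $k\ge b'-1\ge2$, and Claim 1 applies.

\medskip\noindent\emph{Row E.}
We have $a'=1$. If $b'\le n-2$, the weight is at least $\mathrm B$. Otherwise
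$k\ge1$ by Lemma~\ref{lem:count}(b), and the weight is at least
$\mathrm D+\mathrm G>0.9$.

\medskip\noindent\emph{Rows F and G.}
If $k\ge1$, the weight is at least $2\mathrm G=2/3$. If $k=0$,
Lemma~\ref{lem:count}(b) gives $2a'+b'\le n$ in row F and $a'+b'\le n$ in row G.
The weight is then at least $\mathrm C$ and $\mathrm D$, respectively.
\end{proof}

\subsection{The optimal decision time}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:distance} and Theorem~\ref{thm:lower}, we have
$\lambda^{T(\varepsilon)+2}\ge1/\varepsilon$. This is the lower bound.

For the upper bound, we check that $L_T\ge\lambda^{T-8}$ in all four cases. Two
processes without a common incoming neighbor miss at least $n$ messages between
them. For $f=n-1$ all graphs are therefore nonsplit, and the midpoint
algorithm~\cite{CFN16} shows that $L_T\ge2^T$. The next two cases are
Theorems~\ref{thm:n} and~\ref{thm:two}. The last case follows from
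Theorem~\ref{thm:three}, since decreasing $f$ cannot decrease $L_T$. By
Lemma~\ref{lem:distance}, $\lceil r\log_2\frac1\varepsilon\rceil+8$ rounds
suffice.
\end{proof}

\section{Conclusion and Future Work}

For complete networks of at least $100$ processes, we have determined the
decision time of approximate consensus up to an additive constant, for every
number of link faults that separates it from exact consensus. The last jump, at
$5n/3-1$ faults, occurs when the adversary can hide for three rounds
\emph{which of two} processes is deaf. From $3n/2-1$ faults on it can already
hide the input of \emph{one} deaf process for two rounds. This rules out
contraction in blocks of two rounds, but it has no effect on the optimal rate.

The bound $n\ge100$ keeps the size classes in the tables apart and has not been
optimized. The algorithm of Lemma~\ref{lem:distance} relays complete views and
computes distances in a large graph. Restarting it every $T_0>8$ rounds limits
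views to depth $T_0$ and costs at most $rT_0/(T_0-8)$ rounds per bit. We do not
know whether the exact rates can be reached with short messages, without
identifiers, or by averaging algorithms. It would also be interesting to find
the corresponding thresholds in incomplete networks, where
Lemma~\ref{lem:split} still applies because it does not depend on the set of
admissible graphs.

\end{document}
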